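\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eq}{\triangleq}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE Multistage Search at the Optimal Rate:\\ $O(\log\log s)$ Stages Suffice for $s$ Defectives}

\begin{center}
\parbox{11.8cm}{\footnotesize
\textbf{Abstract.}
For fixed $s$ and $\ell$, a hidden hypergraph on $t$ vertices with at most $s$ edges of size at most $\ell$ can be learned with $s\ell\log_2t\,(1+o(1))$ adaptive edge-detecting queries, and this is optimal. We study how many stages a deterministic zero-error algorithm needs to reach this bound in the worst case. Our main result concerns classical group testing, $\ell=1$. For every fixed $s$ we give an algorithm with $O(\log\log s)$ stages and $s\log_2t\,(1+o(1))$ tests as $t\to\infty$. As far as we know, published algorithms reach this bound in a bounded number of stages only for $s\le3$. The same result holds for one hidden edge of size at most $\ell$. It does not extend to all hypergraphs: we show that at least $\min(s,\ell)/(1+\log_3 (s\ell))$ stages are necessary.}
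\end{center}

\section{Introduction}

We begin with notation. Put $[N]\eq\{1,\dots,N\}$. Logarithms are binary unless another base is shown. For binary words, $|v|$ is the weight of $v$, and $v\le y$ is the coordinatewise order. The constants in $O(\cdot)$ are absolute, while those in $O_s(\cdot)$ may depend on $s$. A \textit{hypergraph} $H(V,E)$ consists of a vertex set $V$ and a family $E$ of nonempty subsets of $V$, called edges. We assume that no edge contains another.

\subsection{Statement of the problem}

Let $\F(t,s,\ell)$ be the family of hypergraphs on a given set $V$ of $t$ vertices with at most $s$ edges, each of size at most $\ell$. One member of the family is hidden. An \textit{edge-detecting query} is a set $S\subseteq V$. Its answer is $1$ if $S$ contains an edge, and $0$ otherwise. For $\ell=1$ this is group testing: there is a hidden set $D$ of at most $s$ \textit{defective} vertices, and a query tells whether $S$ meets $D$.

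An \textit{$r$-stage algorithm} asks its queries in $r$ batches. The queries in a batch, and their number, depend only on the answers to the earlier batches. All our algorithms are deterministic and must identify every member of $\F(t,s,\ell)$. Let $N^{(r)}(t,s,\ell)$ be the least worst-case number of queries of an $r$-stage algorithm, and define the \textit{rate}
$$
R^{(r)}(s,\ell)\eq\limsup_{t\to\infty}\frac{\log t}{N^{(r)}(t,s,\ell)}.
$$
Counting the hypergraphs gives $R^{(r)}(s,\ell)\le1/(s\ell)$. We are interested in the least $r$ for which equality holds. Denote it by $r^*(s,\ell)$, with $r^*=\infty$ if there is no such $r$.

Sect.~\ref{prev} reviews earlier work and the codes that we use. Sect.~\ref{main} contains a lower bound on $r^*(s,\ell)$ and the main result, $r^*(s,1)=O(\log\log s)$.

\section{Previous Results}\label{prev}

D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{adaptive} proved that fully adaptive algorithms attain the rate $1/(s\ell)$, gaining a factor of two over Abasi, Bshouty and Mazzawi \cite{abm}. Their algorithm is built on binary search, so its number of stages grows like $\log t$.

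Very few stages are needed if a vanishing fraction of the inputs may be decoded wrongly. Then one stage attains the optimal rate for $\ell=1$ (Malyutov \cite{mal}), and two stages attain it for every $\ell$ \cite{multistage}. See \cite{ajs} for a survey of probabilistic group testing.

Less is known in the worst case. For one stage, $R^{(1)}(s,1)=O(s^{-2}\log s)$ \cite{dr}. Two stages attain the rate $1/s$ up to a constant factor \cite{dgv}. For $s=2$ the exact rate was attained with four stages in \cite{approach}, and with two stages by Vorobyev \cite{v19}. He also proved $r^*(3,1)\le5$ \cite{v20}. We know of no published finite bound on $r^*(s,1)$ for any $s\ge4$. For $\ell\ge2$, lower bounds for algorithms with few stages were given by Abasi and Bshouty \cite{ab} for graphs, and by Balkanski, Hanguir and Wang \cite{bhw} for hypermatchings.

\subsection{Superimposed Codes}

The next lemma collects three standard facts about group testing. They rest on superimposed codes, list-decoding superimposed codes and constant-weight codes, respectively; see \cite{dh,dgv,ab}.

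\medskip
\textbf{Lemma 1.}\quad\textit{Let $|D|\le s$, and let $f$ be a known map from a set $W\subseteq V$ to a set of $M\ge2$ values.
\begin{itemize}
\item[(a)] One stage with $O_s(\log M)$ queries finds $f(D\cap W)$.
\item[(b)] Let $0\le d\le2s$ be an integer. Two stages with at most $5d\log M+O_s(1)$ queries either find $f(D\cap W)$ or report an overflow. An overflow is reported only if $|f(D\cap W)|>d$.
\item[(c)] Let $D\cap W\ne\varnothing$. One stage with $\log M+O(\log\log 4M)$ queries decides whether $f$ is constant on $D\cap W$, and finds its value if it is.
\end{itemize}}

\textbf{Proof.} To test a set of values, we query its preimage. A value \textit{survives} if it lies in no negative test.

(a) Take $O_s(\log M)$ uniformly random sets of values. With positive probability, for every value and any $s$ or fewer other values, some set contains the first and misses the others. Then the survivors are exactly $f(D\cap W)$.

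(b) For $d=0$, query $W$. Otherwise take $\lceil5d\log M\rceil$ random sets, each containing every value independently with probability $1-2^{-1/d}$. Given two disjoint $d$-sets, a random set misses the first and meets the second with probability $1/4$. Since $M^{2d}(3/4)^{5d\log M}<1$, we can fix the sets so that this happens at least once for every such pair. If $|f(D\cap W)|\le d$, then fewer than $2d$ values survive. So we report an overflow if at least $2d$ values survive, and otherwise test the survivors individually.

(c) Encode the values by distinct binary words of equal weight, and make one test per coordinate. The answer is the OR of the words of $f(D\cap W)$. It has the weight of a codeword if and only if there is just one such word.\quad$\square$

\section{New Results}\label{main}

We first show that many stages are needed when both $s$ and $\ell$ are large.

\medskip
\textbf{Theorem 1.}\quad\textit{Let $d=\lfloor(\min(s,\ell)-1)/r\rfloor$. Then $R^{(r)}(s,\ell)\le3^{-d}$. Consequently,}
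$$
r^*(s,\ell)\ge\frac{\min(s,\ell)}{1+\log_3(s\ell)}.
$$

For example, $r^*(s,s)=\Omega(s/\log s)$. Our main theorem shows that very few stages suffice when either parameter equals one.

\medskip
\textbf{Theorem 2.}\quad\textit{There is an absolute constant $C$ with the following property. For every fixed $s$ and all $t\ge4$, some deterministic algorithm with at most $C\log\log(4s)$ stages identifies every set of at most $s$ defectives among $t$ vertices using at most
$$
s\log_2t+O_s\big(\sqrt{\log t\,\log\log t}\,\big)
$$
queries. In particular, $r^*(s,1)=O(\log\log 4s)$ and $r^*(1,\ell)=O(\log\log4\ell)$.}

\medskip
The codes are obtained by the probabilistic method, and we do not optimize constants. We do not know whether $r^*(s,1)$ has to grow with $s$, and we prove no upper bound on $r^*(s,\ell)$ for $s,\ell\ge2$.

\medskip
\textbf{Proof of Theorem 1.}
Suppose that an $r$-stage algorithm uses at most $N$ queries, where $t\,2^{-N/3^d}\ge2rd+4$. An adversary will choose distinct vertices $a_1,b_1,\dots,a_{rd},b_{rd},b_{rd+1}$, in this order, and use the edges
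$$
e_i=\{a_1,\dots,a_{i-1},b_i\},\qquad i\in[rd+1].
$$
This hypergraph lies in $\F(t,s,\ell)$. The adversary keeps a pool $W$, initially $V$, from which all future vertices are drawn.

Call a query \textit{live} if it contains every $a_i$ and no $b_i$ chosen so far. If $S$ is not live, take the least $i$ with $b_i\in S$ or $a_i\notin S$. The answer to $S$ is $1$ if $b_i\in S$ and $0$ otherwise, whatever is chosen later.

Consider a stage with $N'$ queries. If $|W|\ge4$, a random pair of distinct vertices $a,b\in W$ keeps a given query live with probability at most $|W|/(4(|W|-1))\le1/3$. So the adversary can take $d$ more pairs out of $W$ and leave at most $N'/3^d$ queries of the stage live. These queries cut $W$ into at most $2^{N'/3^d}$ parts, and the largest part becomes the new pool. Each live query now either contains $W$ and has answer $1$, or misses $W$ and has answer $0$.

At all times $|W|\ge t\,2^{-N/3^d}-2rd\ge4$. Thus after $r$ stages several choices of $b_{rd+1}$ fit all the answers, a contradiction. Hence $N\ge3^d(\log t-\log(2rd+4))$. The optimal rate therefore requires $3^d\le s\ell$. Since $d+1\ge\min(s,\ell)/r$, the bound on $r^*$ follows.\quad$\square$

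\medskip
\textbf{Proof of Theorem 2.}
The case $s=1$ is Lemma 1(c), so let $s\ge2$. We may assume that $t$ is large in terms of $s$, since otherwise we test every vertex. After one query we may also assume $D\ne\varnothing$. Fix an $s$-tuple $X$ that lists all elements of $D$, with repetitions if necessary.

Put $n=\lceil\log t\rceil$ and $\Delta=\sqrt{n\log n}$. Adding dummy vertices, let $V=\{0,1\}^n$. Cut each vertex into a \textit{prefix}, a \textit{middle} and a \textit{suffix}, of lengths
$$
n_1=\lfloor n/1296\rfloor,\qquad n_2=n-16n_1,\qquad n_3=15n_1 .
$$
Put $h=n_1+n_3$, and note that $n_2\ge80h$.

A \textit{separation of deficit $m$} is a collection of $s-m$ disjoint subsets of $V$, called \textit{classes}, such that each class meets $D$ and their union contains $D$. With deficit $0$, the defectives can be read off in parallel. The difficulty is that $o(n)$ queries cannot separate the defectives in the worst case. So we must spend $\Omega(n)$ queries before they are separated, and may waste only $o(n)$ of them.

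The algorithm has three phases. The first saves a few queries for each unit of deficit that it leaves. The second multiplies this saving, and the third spends it.

\medskip
\textbf{Lemma 2.}\quad\textit{There are $\rho=\rho(s)\in(0,1)$ with $\log(1/\rho)=O(\log\log4s)$ and an algorithm with $O(\log\log4s)$ stages that does the following. It returns a separation of some deficit $m_1$, and a set $\C$ of $s$-tuples of prefixes that contains the tuple of prefixes of $X$. On every run, its number $N_1$ of queries satisfies}
$$
N_1+\log|\C|\le sn_1-m_1\rho n_1+O_s(\Delta).
$$

\textbf{Lemma 3.}\quad\textit{Given a separation of deficit $m_1$, one can find in $O(1+\log(1/\rho))$ stages a separation of some deficit $m_2$ in which the middle is constant on each class. On every run, the number $N_2$ of queries satisfies}
$$
N_2\le sn_2+m_1\rho n_1-m_2n_2/2+O_s(\log n).
$$

\textbf{Lemma 4.}\quad\textit{Given $\C$ from Lemma 2 and the separation from Lemma 3, one can find $D$ in three stages. The number $N_3$ of queries satisfies}
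$$
N_3\le\log|\C|+sn_3+40m_2h+O_s(\sqrt n).
$$

Run the three phases in turn and add the inequalities. Since $40h\le n_2/2$, we get $N_1+N_2+N_3\le sn+O_s(\Delta)$, as required.

Finally, let one edge $e$ of size at most $\ell$ be hidden. The query $V$ tells whether the edge exists. A set $S$ contains $e$ if and only if $V\setminus S$ misses $e$. So finding $e$ is group testing with at most $\ell$ defectives.\quad$\square$

\medskip
It remains to prove Lemmas 2--4.

\subsection{Recognizing a single defective without waste}

Suppose that a set is known to contain $\nu\ge1$ defectives, and that $\nu=1$ is likely. We want to become much more certain of this, using queries whose answers are \textit{exactly} uniform. The setting recalls collision resolution in random access \cite{cap,tm}. The next lemma shows that the more certain we already are, the more such queries can be asked at once.

A distribution $\pi$ on $[s]$ is \textit{$\lambda$-thin} if $\pi_k\le\lambda^{k-1}\pi_1$ for all $k$. In that case $\pi_1\ge1-\lambda$. For $\lambda\le1/400$, let $K(\lambda)$ be the largest odd integer $K$ with $100\cdot4^K\lambda\le1$. For larger $\lambda$, put $K(\lambda)=1$. A word in $\{0,1\}^K$ is \textit{light} if its weight is less than $K/2$, and \textit{heavy} otherwise.

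\medskip
\textbf{Lemma 5.}\quad\textit{Let $\pi$ be $\lambda$-thin, $0<\lambda\le0.35$, and let $K=K(\lambda)$. There is a distribution $q$ on $\{0,1\}^K$, with $q(v)\ge8^{-K}$ for all $v$, that has the following property. Draw $\nu$ from $\pi$, and then $\nu$ independent words from $q$. Let $Y$ be their OR. Let $Z$ be the number of light words among them minus $\theta\nu$, where $\theta$ is the $q$-probability of being light. Then:
\begin{itemize}
\item[(i)] $Y$ is uniform on $\{0,1\}^K$;
\item[(ii)] $\Pr(\nu=k\mid Y=y)\le2^{2-k}$ for all $k$ and $y$;
\item[(iii)] if $y$ is light, the law of $\nu$ given $Y=y$ is $(0.91^K\lambda)$-thin;
\item[(iv)] if $y$ is heavy, $\E[Z\mid Y=y]\le-1/5$.
\end{itemize}}

\textbf{Proof.} The function $G(x)=\sum_k\pi_kx^k$ is an increasing bijection of $[0,1]$, and $(1-\lambda)x\le G(x)\le x$. So its inverse $\varphi$ satisfies $0\le\varphi(z)-z\le\lambda$. Define
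$$
q(v)=\sum_{y\le v}(-1)^{|v|-|y|}\,\varphi\big(2^{|y|-K}\big).
$$
By M\"obius inversion, $\sum_{v\le y}q(v)=\varphi(2^{|y|-K})$, so the total mass is $1$. We check positivity below. Granting it, $\Pr(Y\le y)=G(\varphi(2^{|y|-K}))=2^{|y|-K}$ for all $y$. This proves (i), and hence
\begin{equation}\label{post}
\Pr(\nu=k\mid Y=y)\le2^K\pi_k\le2^K\lambda^{k-1}.
\end{equation}

\textit{Case $\lambda>1/400$.} Here $K=1$ and $q(0)=\theta=\varphi(1/2)$. We have $1/2\le\theta\le1/(2(1-\lambda))<0.77$, so both values of $q$ exceed $1/8$. Claim (ii) follows from \eqref{post}. Given $Y=0$, the law of $\nu$ is proportional to $\pi_k\theta^k$, which gives (iii). Moreover, $Y=0$ implies $Z=(1-\theta)\nu>1/5$. Since $\E Z=0$ and $Y$ is uniform, (iv) follows.

\textit{Case $\lambda\le1/400$.} If $\varphi$ were the identity, $q(v)$ would equal $2^{-K}$. Therefore
$$
|q(v)-2^{-K}|\le2^K\lambda\le0.01\cdot2^{-K}.
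$$
This gives the lower bound on $q$, and also $\theta\ge0.49$ because $K$ is odd. For $k\ge2$ the right side of \eqref{post} is at most $200^{1-k}$, which proves (ii). If $Y$ is heavy and $\nu=1$, then $Z=-\theta$. Always $Z\le\nu$. So for heavy $y$,
$$
\E[Z\mid Y=y]\le-0.49\cdot0.99+\sum_{k\ge2}k\,200^{1-k}<-1/5.
$$
Now let $y$ be light and $k\ge2$. Exactly $(2^k-1)^{|y|}\le3^{(k-1)K/2}$ tuples of $k$ words have OR equal to $y$. Hence
$$
\frac{\Pr(Y=y\mid\nu=k)}{\Pr(Y=y\mid\nu=1)}\le\frac{1.01^k}{0.99}\Big(\frac{\sqrt3}{2}\Big)^{K(k-1)}\le0.91^{K(k-1)},
$$
where we used $1.01^k/0.99\le1.04^{k-1}$. This proves (iii).\quad$\square$

\subsection{Separating the defectives}

\textbf{Proof of Lemma 2.}
Put $\lambda_1=0.35$, $K_i=K(\lambda_i)$ and $\lambda_{i+1}=0.91^{K_i}\lambda_i$. Let $I$ be the least index with $\lambda_{I+1}\le1/(16s)$. Since $K(\lambda)=\Theta(\log(1/\lambda))$, the numbers $\log(1/\lambda_i)$ grow geometrically. Thus $I=O(\log\log4s)$, and
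$$
B\eq\log(4s)+3(K_1+\dots+K_I)=O(\log s).
$$
Put $L=\lfloor sn_1/B\rfloor$ and $p=1-2^{-1/s}$. Note that $1/2\le sp\le\ln2$.

\smallskip
\textit{Step 1: an ideal experiment.} There are $s$ players and $L$ independent \textit{slots}, all initially \textit{open}.

In round $0$, each player joins each slot independently with probability $p$. Let $\nu$ be the number of members of a slot. The answer of the slot is $1$ if $\nu\ge1$, and $0$ otherwise; this is a uniform bit. The slot stays open if its answer is $1$. The conditional law $\pi$ of $\nu$ is then $\lambda_1$-thin, since for $1\le k<s$
$$
\frac{\pi_{k+1}}{\pi_k}=\frac{s-k}{k+1}\,(2^{1/s}-1)\le\frac{s-1}{2}\cdot\frac{\ln2}{s-\ln2}<0.35 .
$$

In round $i\in[I]$, consider an open slot. The law of its $\nu$, given its answers so far, is $\lambda_i$-thin. Take $q$ and $\theta$ from Lemma 5 for this law. Each member of the slot draws a fresh word from $q$, and the answer is the OR of these words. The slot stays open if the answer is light. By Lemma 5(iii), the new conditional law of $\nu$ is then $\lambda_{i+1}$-thin.

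By Lemma 5(i), a history of answers that consists of $N$ bits has probability exactly $2^{-N}$. Given the history, the slots are independent and the players are exchangeable.

We also give each player a \textit{score} in each slot that is open at the start of a round. In round $0$ it is $1-p$ if the player joins, and $-p$ otherwise. In a later round, a member scores $1-\theta$ for a light word and $-\theta$ for a heavy one, and a non-member scores $0$. Call a player's choices in a round \textit{balanced} if the player's total score in that round lies in $[-\sqrt L,\sqrt L]$. Given the past, this total has mean $0$ and variance at most $L/4$. So the choices are balanced with probability at least $3/4$.

\smallskip
\textit{Step 2: deterministic simulation.} We assign to every prefix a \textit{label}, which is a sequence of balanced choices of one player. Labels are extended round by round, according to the answers received. Each round is one stage. In round $0$ we query, for each slot, the set of vertices whose prefixes join it. In round $i$ we query, for each open slot and each of the $K_i$ coordinates, the set of members whose word has $1$ in that coordinate.

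Fix the history of answers. For a label $u$, let $P(u)$ be the product of the probabilities of its choices in the ideal experiment. A label joins at most $pL+\sqrt L\le L/s$ slots. Since $p\ge1/(2s)$, $(1-p)^L=2^{-L/s}$ and $q(v)\ge8^{-K_i}$, we have
\begin{equation}\label{mass}
P(u)\ge2^{-BL/s}\ge2^{-n_1}.
\end{equation}

Labels are extended as follows. Suppose that $c$ prefixes share a label. Distribute them among its balanced extensions so that an extension of conditional probability $w$ receives at most $\lceil2wc\rceil$ prefixes. This is possible because these probabilities sum to at least $3/4$. By \eqref{mass} and induction, at most $4^{i+1}2^{n_1}P(u)$ prefixes have label $u$ after round $i$.

Consider a history $\mathbf y$ of $N$ bits, up to the end of some round, and any property $\mathcal E$ of $s$-tuples of labels. In the ideal experiment, a tuple of labels that produces $\mathbf y$ occurs with probability $P(u_1)\cdots P(u_s)$. Hence the number of $s$-tuples of prefixes that produce $\mathbf y$ and satisfy $\mathcal E$ is at most
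\begin{equation}\label{count}
4^{s(I+1)}\,2^{sn_1-N}\,\Pr(\mathcal E\mid\mathbf y).
\end{equation}
Here and below, probabilities refer to the ideal experiment.

\smallskip
\textit{Step 3: early stopping.} Suppose that $A$ slots are open at the start of a round, and fewer than $A/200$ of them stay open. Then we stop. We return the single class $V$, so that $m_1=s-1$, and the set $\C$ of all tuples of prefixes that produce the history $\mathbf y$.

Let $Z$ be the total score of the $s$ players in one slot in this round. Then $Z\le\nu$ and $|Z|\le\nu+1$. Given $\mathbf y$, we have $\Pr(\nu=k)\le2^{2-k}$, and so $\E Z\le8$. If the slot has just closed, then $\E Z\le-1/5$. These facts are Lemma 5(ii) and (iv) in rounds $i\ge1$. In round $0$ they follow from Step 1 and $sp\ge1/2$.

The tail bound on $\nu$ gives an absolute constant $c_0$ such that
$$
\E[e^{\eta Z}\mid\mathbf y]\le1+\eta\,\E[Z\mid\mathbf y]+c_0\eta^2\qquad\text{for }0<\eta\le1/2.
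$$
Fix an absolute $\eta$ in this range with $c_0\eta\le1/10$. The left side is then at most $e^{-\eta/10}$ for a slot that has just closed, and at most $e^{9\eta}$ for a slot that stays open.

All labels are balanced. So every tuple in $\C$ has the property $\mathcal E$ that the sum of $Z$ over the $A$ slots is at least $-s\sqrt L$. By Markov's inequality,
$$
\Pr(\mathcal E\mid\mathbf y)\le\exp\Big(\eta s\sqrt L+\frac{9\eta A}{200}-\frac{199\eta A}{2000}\Big)\le\exp\Big(\eta s\sqrt L-\frac{\eta A}{20}\Big).
$$
Define
$$
\rho\eq\frac{\eta}{20\cdot200^{I+1}B},
$$
so that $\log(1/\rho)=O(\log\log4s)$. We did not stop earlier, so $A\ge200^{-I}L$. Now \eqref{count} gives $N+\log|\C|\le sn_1-s\rho n_1+O_s(\sqrt n)$, which proves the lemma in this case.

\smallskip
\textit{Step 4: forming the classes.} Otherwise, $A\ge200^{-I-1}L$ slots are open after round $I$. Each of them has a defective member. In two more stages we find a separation with the following property:
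\begin{quote}
$(*)$ if one defective is chosen from each class, then the chosen vertices have at least $A$ memberships in open slots in total.
\end{quote}

Divide the open slots into $O_s(n/\Delta)$ \textit{blocks} of size at most $\Delta$. The \textit{profile} $w$ of a vertex records, for each block $J$, the number $w(J)$ of slots of $J$ that the vertex joins. There are $2^{O_s(\Delta)}$ possible profiles. By Lemma 1(a), one stage with $O_s(\Delta)$ queries finds the distinct profiles $w_1,\dots,w_a$ of the defectives.

Say that a block $J$ \textit{refutes} a vector $\mu\in[s]^a$ if $\sum_i\mu_iw_i(J)<|J|$. For each $\mu$ that is refuted by some block, \textit{mark} one block that refutes it. At most $s^s$ blocks are marked. Now map each vertex to the pair consisting of its profile and the set of slots that it joins in the marked blocks. Apply Lemma 1(a) to this map, again with $O_s(\Delta)$ queries. The classes are the fibres of the map that meet $D$.

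Let $\mu_i$ be the number of classes with profile $w_i$. A slot in a marked block has a defective member, and the whole class of that defective joins the slot. So the chosen defectives cover every marked block, and no marked block refutes $\mu$. By the marking rule, no block at all refutes $\mu$. Summing $\sum_i\mu_iw_i(J)\ge|J|$ over all blocks gives $(*)$.

\smallskip
\textit{Step 5: counting the candidates.} Let $m_1$ be the deficit of this separation. Let $\mathbf y$ be the history of rounds $0,\dots,I$, of length $N$, so that $N_1=N+O_s(\Delta)$. Let $\C$ consist of the tuples of prefixes that produce $\mathbf y$ and have $s-m_1$ positions with at least $A$ memberships in open slots in total. By $(*)$, the tuple of prefixes of $X$ lies in $\C$. If $m_1=0$, the lemma follows at once from \eqref{count}.

Let $m_1\ge1$. Fix a set of $s-m_1$ players, and let $\nu'$ be the number of them in a given open slot. Given $\mathbf y$, the law of $\nu$ is $\lambda$-thin with $\lambda=1/(16s)$. If $\nu=1$, the only member is a uniformly random player. Therefore
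$$
\E[2^{\nu'}\mid\mathbf y]\le1+\frac{s-m_1}{s}+\sum_{k\ge2}2^k\lambda^{k-1}\le2-\frac{m_1}{s}+8\lambda\le2-\frac{m_1}{2s}.
$$
By Markov's inequality, these players have at least $A$ memberships with probability at most $(1-m_1/(4s))^A\le2^{-m_1A/(4s)}$. There are at most $2^s$ sets of players. So \eqref{count} gives
$$
N+\log|\C|\le sn_1-\frac{m_1A}{4s}+O_s(1)\le sn_1-m_1\rho n_1+O_s(1).\quad\square
$$

\subsection{Multiplying the saving}

\textbf{Proof of Lemma 3.}
We read the middle in consecutive fields of growing length. We keep a number $\sigma$, initially $\rho n_1$, which measures the saving per unit of deficit. Let $m$ be the current deficit. One step is as follows.

\begin{enumerate}
\item Let the field consist of the next $b$ bits of the middle, where $b$ is the smaller of $\lfloor\sigma/400\rfloor$ and the number of unread bits.
\item Apply Lemma 1(c) to the field in every class. Call a class \textit{mixed} if its defectives do not agree on the field.
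\item On the union of the mixed classes, apply Lemma 1(b) to the pair (class, field value), with $d=\lfloor m/10\rfloor$. If there is an overflow, repeat with $d=2m$.
\item Split every class by the field value, and keep the parts that meet $D$. Replace $\sigma$ by $\sigma'=\sigma+b/2$.
\end{enumerate}

Let $m'\le m$ be the new deficit. Each mixed class yields at least two new classes. So the mixed classes yield at most $2(m-m')\le2m$ new classes in total. Thus the repetition in item 3 cannot overflow. Moreover, the first attempt overflows only if $m-m'>m/10-(m-m')$, that is, only if $m'<19m/20$.

We claim that the number of queries in one step is at most
\begin{equation}\label{step}
sb+m\sigma-m'\sigma'+O_s(\log n).
$$
Without an overflow, the step uses at most $(s-m)b+mb/2+O_s(\log n)$ queries, and $m\sigma-m'\sigma'\ge-mb/2$. With an overflow, it uses at most $sb+10mb+O_s(\log n)$ queries, and
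$$
m\sigma-m'\sigma'\ge m(\sigma/20-b/2)\ge19mb.
$$
This proves \eqref{step}.

Every step but the last multiplies $\sigma$ by at least $1.001$, and always $\sigma\le n$. So there are $O(1+\log(1/\rho))$ steps, each with at most five stages. At the end, $\sigma=\rho n_1+n_2/2$. Summing \eqref{step} over the steps gives the lemma.\quad$\square$

\subsection{Finishing with queries on pairs of classes}

The set $\C$ may correlate the defectives in a complicated way, and all of this information has to be used. We do so with queries that each involve two classes. Random constant-weight codes, with lists controlled by excluding sunflowers, were used for two-stage search by Vorobyev \cite{v19}. We need the Erd\H{o}s--Rado lemma \cite{er}: any family of more than $g!(M-1)^g$ sets of size $g$ contains a \textit{sunflower} of $M$ sets, that is, $M$ sets whose pairwise intersections all coincide.

\medskip
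\textbf{Proof of Lemma 4.}
Write $m=m_2$. A vertex in a given class is determined by its prefix and suffix, so each class has at most $2^h$ vertices. If $m>s/8$, apply Lemma 1(b) with $d=s$ to the identity map on the union of the classes. This takes at most $40mh+O_s(1)$ queries.

So let $m\le s/8$, and put $g=s-2m\ge2$. At least $g$ classes contain exactly one defective. Define
$$
\beta=n_3+\min\Big(n_1,\frac{\log|\C|}{g}\Big),\qquad T=\Big\lceil\frac{2(\beta+\sqrt n)}{g-1}\Big\rceil .
$$
Note that $n_3\le\beta\le h=\frac{16}{15}n_3$.

\smallskip
\textit{The queries.} Let $\gamma=1-2^{-1/2}$ and $w=\lfloor\gamma(T+1)\rfloor$. For every pair of classes, give each vertex of these two classes a uniformly random word of length $T$ and weight $w$. All words are independent. The $T$ coordinates define $T$ queries for this pair.

The total number of queries is $\binom{g+m}{2}T$. Since $g\ge m+2$, we have $(g+m)(g+m-1)/(g-1)\le g+3m$. So the total is at most
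\begin{equation}\label{pairs}
(g+3m)\beta+O_s(\sqrt n)\le\log|\C|+sn_3+3mh+O_s(\sqrt n).
\end{equation}

We need two estimates, valid for every $y\in\{0,1\}^T$ and large $T$.
\begin{itemize}
\item Two random words have OR equal to $y$ with probability at most $(T+1)^22^{-T}$. Indeed, the OR of two words with independent Bernoulli$(\gamma)$ entries is uniform, and such a word has weight $w$ with probability at least $1/(T+1)$.
\item A random word and a fixed word of weight $w$ have OR equal to $y$ with probability at most $2^w/\binom Tw\le2^{-0.57T}$. Indeed, the binary entropy of $\gamma$ exceeds $0.872$, while $\gamma<0.293$.
\end{itemize}
What matters is that $0.57>1/2$.

\smallskip
\textit{The list.} Fix a set $\mathcal G$ of $g$ classes. A \textit{candidate} is a choice of one vertex from each class of $\mathcal G$, such that their prefixes occur at distinct positions of some member of $\C$. Fix also an array of answers for the pairs inside $\mathcal G$. A candidate \textit{fits} the array if, for each such pair, the OR of its two words equals the answer.

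Take $k$ classes of $\mathcal G$, where $1\le k\le g$. Fix a \textit{core}, consisting of one vertex from each of the other $g-k$ classes, and condition on its words. By the two estimates, a given candidate containing the core fits with probability at most $(T+1)^{k^2}2^{-U}$, where
\begin{align*}
U&=\binom k2T+0.57\,k(g-k)T=\frac{kT}{2}\big(g-1+0.14(g-k)\big)\\
&\ge k\beta\Big(1+0.14\,\frac{g-k}{g}\Big)+\sqrt n .
\end{align*}
We compare $U$ with the number of candidates that contain the core.

If $k\le g/2$, there are at most $2^{kh}$ of them, and $U-\sqrt n\ge1.07kn_3\ge kh$.

If $k>g/2$, there are at most $\min(2^{gn_1},s!\,|\C|)\cdot2^{kn_3}\le s!\,2^{g\beta-(g-k)n_3}$ of them. Since $0.93h\le n_3$,
$$
U-\sqrt n\ge k\beta+0.07(g-k)\beta=g\beta-0.93(g-k)\beta\ge g\beta-(g-k)n_3 .
$$

In both cases, the expected number of fitting candidates that contain the core is at most $s!\,(T+1)^{k^2}2^{-\sqrt n}\le1/2$. Candidates that are pairwise disjoint outside the core fit independently. So the probability that some $M$ fitting candidates form a sunflower with this core is at most $2^{-M}$.

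There are $2^{O_s(n)}$ choices of $\mathcal G$, the array and the core. Hence, for a suitable $M=O_s(n)$, we can fix the words so that no such sunflower exists for any of these choices. By the Erd\H{o}s--Rado lemma, for every $\mathcal G$ and every array, at most $g!\,M^g$ candidates fit.

\smallskip
\textit{The last two stages.} Ask the queries defined by these words. Let $W$ be the set of vertices that occur, for some $\mathcal G$, in a candidate that fits the answers. Then $|W|\le n^{O_s(1)}$.

If $\mathcal G$ consists of classes with exactly one defective each, then these defectives form a fitting candidate. So $W$ contains at least $g$ defectives, and at most $2m$ defectives lie outside $W$. Lemma 1(a) finds $D\cap W$ with $O_s(\log n)$ queries. In parallel, Lemma 1(b) with $d=2m$ finds the defectives in the rest of the classes with at most $10mh+O_s(1)$ queries. Together with \eqref{pairs}, this proves the lemma and completes the proof of Theorem 2.\quad$\square$

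\end{document}
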